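# Signal from noise in matching markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When applying is free, an application says nothing about whether the student is a good fit, and Weinberg and Zou observed that both sides of a matching market can lose as a result. We show that in selective markets with noisy evaluations, almost all of this information can be recovered while applications stay free and unlimited.

Our markets have a continuum of students and $m$ universities of comparable size, with fewer seats than students. Each student privately knows an independent synergy with every university, and both sides value it. Subject to regularity conditions, the distributions can differ arbitrarily across universities and across observable classes of students. We give a signaling mechanism that uses neither money nor knowledge of these distributions. Equilibria exist, with both sides strategic. In *every* equilibrium, all but an $O(\sqrt{\log m/m})$ fraction of students receive exactly their assignment in the complete-information stable matching.

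This rate is optimal among all mechanisms without transfers, up to the factor $\sqrt{\log m}$. Application caps, fees and signals with boundedly many tiers can leave a constant error. The noise is also necessary: without it, there is a market in which every mechanism without transfers misassigns a quarter of the students.

## 1 Introduction

A student often knows things that a university would like to know. She may have family nearby, or be drawn to one unusual program. Such *synergy* makes the university more attractive to her, and it makes her more valuable to the university. She cannot simply announce it, since she would happily make the same announcement everywhere.

Weinberg and Zou [WZ16] pointed out that scarce applications partly solve this problem. If a student can apply to only $K$ universities, her choice of where to apply is informative. Raising $K$ gives universities more candidates to evaluate but weakens that signal, and both sides can end up worse off. Their market is symmetric, a student has synergy only with her favorite university, and nobody acts strategically. They caution against making applications easy without providing an effective way to signal, and they leave richer synergies and equilibrium behavior to future work.

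This raises the question of whether the tradeoff can be avoided altogether. The ideal would be for every university to evaluate every student, and for the market to clear as though all synergies were public. There are three obstacles. First, in an asymmetric market a student sends her signals where they help her most, which need not be where her synergy is highest. Second, what an offer is worth to her depends on her other prospects, which are also private. Third, signaling games tend to have uninformative equilibria: if universities ignore signals, students have no reason to send meaningful ones.

We overcome all three, and the main resource is the noise in the universities' evaluations. When evaluations are noisy and seats are scarce, no single application is likely to succeed. A student's prospects are then made up of many small chances, so they look almost the same for all students with the same public record. This lets her chance of being matched serve as a currency with a nearly common exchange rate. Students also spend almost the same amount of this currency, so nearly all of it can be refunded.

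### 1.1 Overview of Results

We study the following *points mechanism*. A student applies everywhere and attaches points to each application. A university reads the application and makes an offer conditional on her points reaching a percentile of its choosing, among students with the same public record. Offers with low percentiles are dropped with a tiny probability. Finally, a student whose total points exceed an allowance risks losing her offers. The allowance is set slightly below the average total of her peers.

Our main result, Theorem 1, concerns *$\kappa$-regular* markets (Definition 1). Roughly, these have a continuum of students, excess demand, universities of comparable size, independent synergies, values that increase steadily with synergy, and signals with monotone likelihood ratios. In addition, noise keeps any two students' chances at a university within a factor of about $\kappa$.

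We prove that equilibria exist. With a suitable allowance, every equilibrium agrees with the complete-information stable matching on all but a
$$\kappa^{O(1)}\sqrt{\log m/m}$$
fraction of students. Universities interpret points in their own interest, and their values need not coincide with the students' values. Because the dependence on $\kappa$ is polynomial, the theorem also covers the Gaussian signals used in [WZ16].

Section 4 gives a market in which free applications hurt both sides compared with a cap, while free applications with points are better for both sides than either. It also proves three lower bounds, each in a specific market (Theorem 2):

* No mechanism without transfers has error $o(1/\sqrt m)$, even if it knows all distributions, sees all signals and controls the universities.
* If an application can carry only $T$ different messages, the error is $\Omega(1/T)$, whatever caps or fees are imposed.
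* If the noise is removed, every mechanism without transfers has error at least $1/4$, for every $m$.

### 1.2 Related Work

**Signaling in Matching Markets.** Coles, Kushnir and Niederle [CKN13] study the equilibrium effects of giving each applicant a signal, and Avery and Levin [AL10] explain early admissions as a signal of enthusiasm that colleges value. In [ABKS20] and [AASY25], signals reduce the communication or the number of interviews needed to reach stability. Our difficulty is different: a university's own ranking depends on information that students have an incentive to exaggerate. With interdependent values, stable mechanisms need not exist in general [CCO10]. We know of no earlier mechanism without transfers whose equilibria all approach the complete-information stable matching in asymmetric markets with hidden synergy.

**Linking Decisions.** The closest idea is due to Jackson and Sonnenschein [JS07]. They show that quotas on reports across many independent copies of a decision problem approximately implement an efficient rule, with a guarantee for all equilibria. Ball and Kattwinkel [BK23] obtain optimal finite-sample bounds for quotas, and [GBI21] replace money by artificial currency in repeated allocation. Chakraborty and Harbaugh [CH07] show that rankings of many symmetric issues can be credible cheap talk. We use the law of large numbers in the same spirit. In our setting the decisions are not copies of one another, the student's payoff is not additive across them, and the designer knows neither the distributions nor the rule to be implemented. That rule emerges from competition among universities.

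**Paying without Money.** Charging an agent by withholding a fraction of her allocation, which is a quasilinear payment after taking logarithms, is the idea behind the partial allocation mechanism of [CGG13]. Refunding average payments is familiar from [dAGV79]. Sorting by rank in costly bids is studied in [HMS09, OS16]. Our mechanism combines these devices. Recent work treats one-sided allocation, characterizing optimal mechanisms without transfers [Tok26] and approximating optimal consumer surplus within constant factors [GLT26, CLW26].

**Large and Noisy Markets.** We use the continuum model of Azevedo and Leshno [AL16]. As in Che and Koh [CK16], universities choose admission policies strategically. Peng and Garg [PG24] study how noisy evaluations affect stable matchings when there are many colleges.

## 2 Model and Preliminaries

### 2.1 Our Model

**Students and Universities.** There are $m\ge3$ universities and a unit mass of students. University $u$ can enroll a mass $L_u$. Students are divided into finitely many publicly observed *classes* $c$, of masses $n_c>0$. A class represents a public record, such as grades and home region. As usual, we identify masses with probabilities for a random student.

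**Synergy.** Each student privately knows a vector $\theta=(\theta_1,\dots,\theta_m)$ of independent uniform numbers in $[0,1]$. One should think of $\theta_u$ as the quantile of her synergy with $u$ within her class.

**Signals.** On reading her application, university $u$ observes a real signal $\sigma_u$ with density $f_{cu}(\cdot\mid\theta_u)>0$. Given $c$ and $\theta$, the signals are independent. The student does not observe them.

**Utilities.** If she enrolls at $u$, she gets $v_{cu}(\theta_u)$ and the university gets $w_{cu}(\theta_u,\sigma_u)$, which we assume is integrable. A university's utility is the total over its students. Unmatched students and empty seats yield zero. A signal can thus be both evidence of synergy and something the university values directly, as in [WZ16].

**Definition 1.** For $\kappa\ge2$, a market is *$\kappa$-regular* if the following hold for all $c$ and $u$.

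* **(R1) Scarce seats.** $\frac1{\kappa m}\le L_u\le\frac\kappa m$, and $\sum_u L_u\le1-\frac1\kappa$.
* **(R2) Students value synergy.** The function $v_{cu}$ takes values in $[1/\kappa,1]$, and its difference quotients lie in $[1/\kappa,\kappa]$.
* **(R3) Universities value synergy.** The function $w_{cu}$ is nondecreasing in the signal. For each $\sigma$ there is an $s>0$ such that the difference quotients of $w_{cu}(\cdot,\sigma)$ lie in $[s,\kappa s]$.
* **(R4) Monotone signals.** For $t<t'$, the ratio $f_{cu}(\sigma\mid t')/f_{cu}(\sigma\mid t)$ is nondecreasing in $\sigma$.
* **(R5) Noise.** Let $\mathcal W_u$ be the family of distributions of $w_{cu}(t',\sigma)$ with $\sigma\sim f_{cu}(\cdot\mid t)$, over all classes $c$ and all $t,t'\in[0,1]$. For all $W,W'\in\mathcal W_u$ and all intervals $I$,
$$W(I)\le\kappa W'(I)+m^{-2}\qquad\text{and}\qquad W((0,\infty))\ge1/\kappa .$$

No symmetry is assumed, and our bounds do not depend on the number of classes. Condition (R4) allows signals that say nothing about synergy.

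### 2.2 Stable Matching Preliminaries

**Cutoffs.** Suppose that synergies were public. For cutoffs $P\in\mathbb R_+^m$, let $\mu_P$ assign each student to her favorite university among those with $w_{cu}(\theta_u,\sigma_u)>P_u$, if there is one. Let $D_u(P)$ be the mass assigned to $u$. Ties have probability zero, so $D$ is continuous.

**Stable Matchings.** Following the cutoff characterization of [AL16], a *complete-information stable matching* is an assignment $\mu_{P^*}$ such that $D_u(P^*)\le L_u$ for all $u$, with equality when $P^*_u>0$. One exists, by Brouwer's theorem applied to the projection of $P+D(P)-L$ onto a large cube $[0,\bar P]^m$.

**Distance.** The *distance* between two assignments is the probability that a random student is assigned differently by them. Being unmatched counts as an assignment.

### 2.3 The Points Mechanism

The mechanism has one parameter $\eta>0$. Let $h=m^{-3}$ and $G=\{0,h,2h,\dots,1\}$.

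1. Each student chooses a bid $b_u\in G$ for every university. Let $B=\sum_u b_u$ be her total.
2. Each university, seeing her class and its own signal, names a threshold $\tau_u\in[-h,1]$.
3. Her *percentile* $r_u$ is drawn uniformly from $[\Pr(b'_u<b_u),\Pr(b'_u\le b_u)]$, where $b'_u$ is the bid of a random member of her class. The application *passes* if $r_u>\tau_u+\xi_u$, where $\xi_u$ is uniform in $[0,h]$.
4. A passing application is dropped with probability $(1-r_u)/m$. Otherwise it becomes an *offer*.
5. The *allowance* $A$ of her class is its average total minus $\eta$. With probability $1-e^{-(B-A)^+}$, all her offers are cancelled. Otherwise she takes her favorite offer.

All random draws are independent. A university can reject outright with $\tau_u=1$, or waive the condition with $\tau_u=-h$. The grid and the perturbation $\xi_u$ serve to guarantee that equilibria exist. Step 4 keeps points from being worthless when universities ignore them.

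**Equilibrium.** Both sides may randomize. In an *equilibrium*, almost every student's bids maximize her expected utility. Each university's threshold rule maximizes its utility among all rules that keep its enrollment at most $L_u$, given everyone else's strategy.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds in every $\kappa$-regular market. If $\eta\ge\kappa^C\sqrt{\ln m/m}$, then the points mechanism has an equilibrium, and the outcome of every equilibrium is within distance $\kappa^C\eta$ of every complete-information stable matching.*

For fixed $\kappa$, the smallest permitted $\eta$ gives distance $O(\sqrt{\log m/m})$. A designer who does not know $\kappa$ can take $\eta=\ln m/\sqrt m$, which is permitted once $m$ is large enough.

## 3 Solving the model

Consider first a simpler situation, in which points are money and offers have fixed values. Each university then runs a contest in which students with more synergy bid more. A student's percentile equals her synergy quantile, and the university can get the decision it wants by naming the synergy at which it breaks even.

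Our mechanism approximates this situation. A student above her allowance maximizes $\ln U-B$, where $U$ is the expected value of her best offer, so she treats points as money. The value of an offer is not fixed, because it depends on her other offers. However, we will see that this dependence is nearly the same for almost all students in a class, and that so is their total spending. An allowance slightly below the average then leaves almost everyone paying at the margin, while the total paid is tiny.

The work lies in proving this for an arbitrary equilibrium, where nothing is known in advance about bids or thresholds. We do so in four propositions, whose proofs are in Appendix A.

**Conventions.** Put $\varepsilon=\sqrt{\ln m/m}$ and $\Lambda=5\kappa^3$. In this section and Appendix A, both $\lesssim$ and $O(\cdot)$ hide a factor of $\kappa$ raised to an absolute constant. These constants do not depend on $C$, which is chosen last. The distance bound is trivial if $\eta>\kappa^{-C}$, so we assume $\kappa^C\varepsilon\le\eta\le\kappa^{-C}$. In particular $m\ge\kappa^{4C}$.

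Fix an equilibrium. Let $a_{cu}(x,t)$ be the probability that a class-$c$ student with $\theta_u=t$ who bids $x$ gets an offer from $u$, before cancellation. It is nondecreasing in $x$. Let $Y_u$ be the probability, given a student's $(c,\theta,b)$, that she escapes cancellation and has no offer she prefers to $u$.

We first show that every application has a small chance of success, however many points it carries.

**Proposition 1.** *Every university is full, and there are cutoffs $P_u>0$ such that the rule of $u$ maximizes the total of $w-P_u$ over its enrolled students, with no capacity constraint. For all $c,u,x,t$ and all $W\in\mathcal W_u$,*
$$\frac1{\Lambda m}\le a_{cu}(x,t)\le\frac\Lambda m,\qquad W((P_u,\infty))\le\frac\Lambda m .$$
*The mass of students whose offers are cancelled is at most $2\eta$.*

The next proposition is the heart of the proof. It says that percentiles reveal synergies, on a scale $g_u$ that is sensitive wherever students are likely to accept an offer.

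**Proposition 2.** *Fix a class. There are a set of* typical *synergy vectors, of probability at least $1-m^{-3}$, and strictly increasing functions $g_u:[0,1]\to\mathbb R_+$ with Lipschitz constants $\lesssim1$, such that almost every typical student satisfies*
$$|g_u(r_u)-g_u(\theta_u)|\lesssim\varepsilon\quad\text{and}\quad Y_u\lesssim g_u'(\theta_u)+\varepsilon\qquad\text{for all }u .$$

Once percentiles are this accurate, a university's best response is close to what it would do if it saw synergy directly.

**Proposition 3.** *For the cutoffs $P$ of Proposition 1, the equilibrium outcome is within distance $O(\eta)$ of $\mu_P$.*

Finally, cutoffs that nearly clear the market nearly produce the stable matching.

**Proposition 4.** *Let $P\in\mathbb R_+^m$ and $\Delta=\sum_u|D_u(P)-L_u|$. Then $\mu_P$ is within distance $O(\Delta+1/m)$ of every complete-information stable matching.*

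*Proof of Theorem 1.* Existence is proved in Appendix B. In any equilibrium, every university is full by Proposition 1. Proposition 3 therefore gives $\sum_u|D_u(P)-L_u|\lesssim\eta$. Now combine Propositions 3 and 4 with the triangle inequality. ∎

## 4 Examples and limits

### 4.1 Example: Gaussian and logistic signals

Suppose (R1) and (R2) hold with a fixed constant, and let
$$\sigma_u=\delta_{cu}\theta_u+\text{noise},\qquad w_{cu}(\theta_u,\sigma_u)=q_{cu}+\gamma_{cu}\theta_u+\sigma_u .$$
The coefficients are arbitrary subject to $|q_{cu}|\le R$, $0<\gamma_{cu}\le R$ and $0\le\delta_{cu}\le R$, for a fixed $R$. Condition (R3) holds, and (R4) holds for log-concave noise. Every member of $\mathcal W_u$ is a shift of the noise by at most $3R$.

For standard logistic noise, the densities of two such shifts are within a factor $e^{6R}$. So $\kappa$ is a constant.

For standard Gaussian noise, all but $m^{-2}$ of the mass lies within $2\sqrt{\ln m}$ of the mean. On that range the density ratio is at most $\exp(12R\sqrt{\ln m}+18R^2)$, so $\kappa=m^{o(1)}$. Theorem 1 then gives distance $m^{-1/2+o(1)}$.

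### 4.2 Example: Both sides gain

Let $\mathcal M(\gamma,Q)$ be the market with one class and
$$v=\tfrac{1+\theta_u}2,\qquad w=\gamma\theta_u+\sigma_u,\qquad L_u=Q/m,$$
where $\sigma_u$ is standard logistic and independent of $\theta_u$. It is regular with a constant $\kappa$ for fixed $\gamma>0$ and $0<Q<1$. Its stable matching is unique (see the end of Appendix A.4).

We compare the points mechanism with the procedure of [WZ16], in which students apply to their $K$ favorites and universities rank applicants by signal.

**Proposition 5.** *Consider $\mathcal M(4,Q)$ with $Q$ small enough and then $m$ large enough. In total utility, both sides strictly prefer $K=\lceil m/2\rceil$ to $K=m$. Both sides strictly prefer every equilibrium of the points mechanism with $\eta=\ln m/\sqrt m$ to either.*

The table gives the limits as $m\to\infty$ and then $Q\to0$, which are computed in Appendix C. The last column omits an additive term common to all rows.

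| System | Mean synergy of enrolled students | Mean value to the university |
|---|---|---|
| Free applications | $0.500$ | $2.000$ |
| Cap of $\lceil m/2\rceil$ | $0.750$ | $2.307$ |
| Free applications with points | $0.769$ | $2.595$ |

### 4.3 Lower bounds

A *mechanism without transfers* is any game in which a student's available strategies do not depend on her synergies, and her payoff is the value of the university she attends. It may use all distributions and signals, and it may dictate what universities do.

A *$T$-message system* is one in which a student sends each university one of $T$ messages, where not applying counts as a message. A university's offer depends on that message, its own signal and its own independent coins. The student takes her favorite offer. Messages may be subject to any costs and any joint restrictions. Caps and application fees have $T=2$, and adding a limited number of identical preference signals gives $T=3$.

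**Theorem 2.** *There is an absolute constant $c_0>0$ such that for all $m\ge4$, the distance to the complete-information stable matching is at least:*

1. *$c_0/\sqrt m$ in $\mathcal M(1,\frac12)$, for every equilibrium of every mechanism without transfers;*
2. *$c_0/T$ in $\mathcal M(1,\frac12)$, for every strategy profile of every $T$-message system;*
3. *$1/4$ in the same market with $w$ replaced by $1+\theta_u$, for every equilibrium of every mechanism without transfers.*

The market in part 3 satisfies (R1)–(R4) and lacks only the noise. In that market a student knows whether the truth would leave her unmatched, and if so she has nothing to lose by lying. The proof of Theorem 2 is in Appendix C.

## 5 Discussion and Future Work

In regular markets, there is no need to choose between many applications and informative ones. The same noise that makes it useful for a university to read many applications also lets students signal credibly at vanishing cost.

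Our benchmark is stability. Proposition 5 shows that both sides can gain from reaching it, but we do not claim that they do in every market. We also work with a continuum of students, whereas [WZ16] give each university a constant number of seats. An analogue of Theorem 1 in that regime would have to handle random cutoffs. Independence of synergies within a class is central to our proof, and it would be interesting to know what can be recovered when a student has a hidden taste affecting many universities at once. Finally, we ignore the cost of reading applications, which a university might use points to reduce.

## A Omitted Proofs from Section 3

We drop the subscripts $c$ and $u$ when they are clear.

### A.1 Every application is a long shot

*Proof of Proposition 1.* Within a class, each $r_u$ is uniform on $[0,1]$. Since $G$ is finite, almost every student uses only bids that have positive mass in her class at the relevant university. Her percentiles are then below $1$ almost surely. By step 4 her offer probabilities are below $1$, so $Y_u>0$.

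The (enrollment, utility) pairs that $u$ can achieve form a convex set containing $(0,0)$, and $L_u>0$. Hence the capacity constraint has a Lagrange multiplier $P_u\ge0$. That is, the equilibrium rule maximizes the total of $w-P_u$, and $u$ is full if $P_u>0$.

This maximization separates over classes and signals. For a class and a signal $\sigma$, define a measure on $(\theta,b,r_u,\xi_u)$ by
$$\nu_\sigma(E)=\mathbb E\big[f(\sigma\mid\theta_u)\,Y_u\,\mathbf 1_E\big].$$
For almost every $\sigma$, the threshold almost surely maximizes
$$J(\tau)=\int\big(w(\theta_u,\sigma)-P_u\big)\Big(1-\frac{1-r_u}m\Big)\mathbf 1\{r_u>\tau+\xi_u\}\,d\nu_\sigma. \tag{1}$$
Since $Y_u>0$ and $w$ is strictly increasing in synergy,
$$\tau=1\ \text{ if }\ w(1,\sigma)\le P_u,\qquad\quad \tau=-h\ \text{ if }\ w(0,\sigma)\ge P_u. \tag{2}$$

Let $\pi^-$ and $\pi^+$ be the infimum and supremum of $W((P_u,\infty))$ over $W\in\mathcal W_u$. By (2), $\pi^-/2\le a_{cu}(x,t)\le\pi^+$. By (R5), $\pi^+\le\kappa\pi^-+m^{-2}$. If $P_u>0$ then $\pi^+\ge L_u$, and if $P_u=0$ then $\pi^-\ge1/\kappa$. In both cases $\pi^-\ge1/(2\kappa^2m)$, which gives the lower bound on $a_{cu}$.

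Suppose a bid $x<1$ has mass $\omega$ in the class at $u$. Raising it to $x+h$ never lowers the percentile, and raises its mean by at least $\omega/2$. Counting only the signals with $w(0,\sigma)>P_u$, step 4 gives
$$a(x+h,t)-a(x,t)\ge\frac{\pi^-\omega}{2m}\ge\frac{\omega}{\Lambda m^2}. \tag{3}$$

A student with $B\le A-h$ has some bid below $1$, because $A<m$. She can raise it at no cost, and almost every such student would gain strictly by (3). Thus $B>A-h$ almost surely, and
$$\mathbb E(B-A)^+\le\mathbb E(B-A)+h=\eta+h\le2\eta .$$
This bounds the mass of cancellations.

At least $1/\kappa$ of the students are unmatched. So at least $1/\kappa-2\eta\ge1/(2\kappa)$ of them escape cancellation and have no offer, and the population average of $Y_u$ is at least $1/(2\kappa)$. The enrollment of $u$ is the population average of $Y_u\,a_{cu}(b_u,\theta_u)$, so $\kappa/m\ge L_u\ge\pi^-/(4\kappa)$. It follows that $\pi^+\le4\kappa^3/m+m^{-2}\le\Lambda/m$. This is less than $1/\kappa$, so $P_u>0$ and $u$ is full. ∎

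A student with high synergy expects a good signal, and might seem to need points less. The next lemma shows that this effect is negligible when admission is unlikely.

**Lemma 1.** *If $w(1,\sigma)>P_u$ and $t\le t'$, then $f(\sigma\mid t')\ge(1-\Lambda/m)f(\sigma\mid t)$. In particular $f(\sigma\mid t)\le2f(\sigma\mid1)$. Moreover, for bids $x'<x$ and synergies $t\le t'$,*
$$a(x,t')-a(x',t')\ge(1-\Lambda/m)\big(a(x,t)-a(x',t)\big).$$

*Proof.* Every signal $z\ge\sigma$ also has $w(1,z)>P_u$. By Proposition 1 and (R4),
$$1-\frac\Lambda m\le\int_{-\infty}^\sigma f(z\mid t')\,dz\le\frac{f(\sigma\mid t')}{f(\sigma\mid t)}\int_{-\infty}^\sigma f(z\mid t)\,dz\le\frac{f(\sigma\mid t')}{f(\sigma\mid t)}.$$
For the last claim, $a(x,t)-a(x',t)$ is the integral against $f(\cdot\mid t)$ of a nonnegative function that does not depend on $t$. By (2), this function vanishes almost everywhere outside $\{\sigma:w(1,\sigma)>P_u\}$. ∎

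### A.2 Percentiles reveal synergies

Fix a class. For synergies $\theta$ and bids $b$, write $a_u=a_u(b_u,\theta_u)$ and $v_u=v_u(\theta_u)$. Offers are independent given $(\theta,b)$, so the expected value of the best offer is
$$U(b)=\int_0^1\Big(1-\prod_u\big(1-a_u\mathbf 1\{v_u>z\}\big)\Big)dz .$$
The student maximizes $\ln U(b)-(B-A)^+$.

Define her *offer profile* by $N_{\theta,b}(z)=\sum_u a_u\mathbf 1\{v_u>z\}$. Every profile, and every average of profiles, is nonincreasing, at most $\Lambda$, and at least $1/\Lambda$ on $[0,1/\kappa)$. For such a function $N$, put
$$Z(N)=\int_0^1(1-e^{-N}),\qquad F(N)=\ln Z(N),\qquad \nabla F(N)=\frac{e^{-N}}{Z(N)},\qquad \Phi_N(v)=\int_0^v\nabla F(N).$$
Then $1\lesssim Z(N)\le1$, and $0\le\Phi_N\lesssim1$. Norms and inner products below are those of $L^2[0,1]$.

**Lemma 2.** *(a) For two such functions, let $d=\|e^{-N}-e^{-N'}\|$. Then*
$$d^2\le\langle\nabla F(N)-\nabla F(N'),\,N'-N\rangle\qquad\text{and}\qquad\|\nabla F(N)-\nabla F(N')\|\lesssim d .$$
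*(b) Let $N=N_{\theta,b}$. If a change in the single bid $b_u$ changes $a_u$ to $a_u'$, then it changes $\ln U$ by $(a_u'-a_u)\big(\Phi_N(v_u)+O(1/m)\big)$.*

*Proof.* (a) For $p,q\in(0,1]$ we have $q-p+p\ln(p/q)\ge(p-q)^2/2$, since $(p\ln p)''\ge1$. Taking $p=e^{-N}$ and $q=e^{-N'}$ and integrating gives
$$Z(N')-Z(N)\le\langle e^{-N},N'-N\rangle-d^2/2 .$$
Using concavity of the logarithm and $Z(N)\le1$, we get
$$F(N')-F(N)\le\langle\nabla F(N),N'-N\rangle-d^2/2 .$$
Adding the same inequality with $N$ and $N'$ exchanged proves the first claim. The second follows from $|Z(N)-Z(N')|\le d$ and $Z\gtrsim1$.

(b) $U$ is affine in $a_u$, with slope $\int_0^{v_u}\prod_{j\ne u}(1-a_j\mathbf 1\{v_j>z\})\,dz$. This product, with or without the factor for $u$, differs from $e^{-N(z)}$ by at most $a_u+\sum_ja_j^2\lesssim1/m$. So the slope is $\int_0^{v_u}e^{-N}+O(1/m)$, and $U=Z(N)+O(1/m)$ throughout the change. Apply the mean value theorem. ∎

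**A reference profile.** We compare each student with an imaginary one who faces no fluctuations. Consider randomized rules that choose each bid $\beta_u\in G$ from $\theta_u$ alone, independently across $u$. Choose them to maximize
$$F\big(\mathbb E N_{\theta,\beta}\big)-\mathbb E\sum_u\beta_u .$$
The rules form a weak-\* compact metrizable convex set, on which this objective is continuous by dominated convergence. So a maximizer exists. For this maximizer, define
$$\bar N=\mathbb EN_{\theta,\beta},\qquad g_u(t)=\Phi_{\bar N}(v_u(t)),\qquad H_u(t)=\max_{x\in G}\big(g_u(t)a_u(x,t)-x\big).$$
Note that $\langle\nabla F(\bar N),N_{\theta,b}\rangle=\sum_ug_u(\theta_u)a_u(b_u,\theta_u)$. The first-order condition for the maximizer therefore says that $\beta_u$ almost surely attains $H_u(\theta_u)$. Also $0\le H_u\lesssim1/m$.

By (R2), $\bar N$ is $\kappa\Lambda$-Lipschitz, and $\bar N(1)=0$. Each $g_u$ is Lipschitz and strictly increasing, with
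$$e^{-\bar N(v_u(t))}/\kappa\le g_u'(t)\lesssim1\qquad\text{for almost every }t. \tag{4}$$

Call $\theta$ *typical* if there is a bid vector $\beta$, with each $\beta_u$ attaining $H_u(\theta_u)$, such that
$$\|N_{\theta,\beta}-\bar N\|\le\varepsilon_0\qquad\text{and}\qquad\Big|\sum_uH_u(\theta_u)-\mathbb E\sum_uH_u\Big|\le\varepsilon_0 .$$
To choose $\varepsilon_0$, we use the bounded differences inequality [McD89]. It says that if changing any one of $m$ independent inputs changes a function by at most $\ell$, then the function deviates from its mean by more than $y$ with probability at most $2e^{-2y^2/(m\ell^2)}$.

Under the reference rules, the pairs $(\theta_u,\beta_u)$ are independent. Both $\|N_{\theta,\beta}-\bar N\|$ and $\sum_uH_u$ have $\ell\lesssim1/m$. Summing variances gives $\mathbb E\|N_{\theta,\beta}-\bar N\|\le\Lambda/\sqrt m$. So we can fix $\varepsilon_0\lesssim\varepsilon$ such that $\theta$ is typical with probability at least $1-m^{-3}$.

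Call $b$ *balanced* for $\theta$ if no change of a single bid increases $\ln U-B$. This definition ignores the allowance.

**Lemma 3.** *There are numbers $\bar B$ and $\delta$, with $\varepsilon\le\delta\lesssim\varepsilon$, such that the following holds whenever $\theta$ is typical and $b$ is balanced for it. First,*
$$\|e^{-N_{\theta,b}}-e^{-\bar N}\|\lesssim\varepsilon\qquad\text{and}\qquad|B-\bar B|\lesssim\varepsilon .$$
*Second, for all $u$ and all $x\in G$,*
$$\big(a_u(x,\theta_u)-a_u\big)g_u(\theta_u)-(x-b_u)\le\delta\,\big|a_u(x,\theta_u)-a_u\big|. \tag{5}$$

*Proof.* Let $\beta$ witness that $\theta$ is typical. Write $N=N_{\theta,b}$, $N^\circ=N_{\theta,\beta}$ and $a_u^\circ=a_u(\beta_u,\theta_u)$. Since $b$ is balanced, Lemma 2(b) gives
$$(a_u^\circ-a_u)\Phi_N(v_u)-(\beta_u-b_u)\le O(m^{-2}).$$
Since $\beta_u$ attains $H_u(\theta_u)$,
$$(a_u^\circ-a_u)\Phi_{\bar N}(v_u)-(\beta_u-b_u)\ge0 .$$
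Subtracting and summing over $u$ gives $\langle\nabla F(N)-\nabla F(\bar N),N^\circ-N\rangle\le O(1/m)$. Let $d=\|e^{-N}-e^{-\bar N}\|$. By Lemma 2(a),
$$d^2\le\big\langle\nabla F(N)-\nabla F(\bar N),\,(N^\circ-N)+(\bar N-N^\circ)\big\rangle\lesssim\frac1m+d\,\varepsilon_0 .$$
Thus $d\lesssim\varepsilon$, and so $|\Phi_N-\Phi_{\bar N}|\lesssim\varepsilon$ everywhere. Balance and Lemma 2(b) now give (5).

Taking $x=\beta_u$ in (5) shows that $g_u(\theta_u)a_u-b_u$ is within $\delta\Lambda/m$ of $H_u(\theta_u)$. Summing over $u$,
$$B=\langle\nabla F(\bar N),N\rangle-\sum_uH_u(\theta_u)+O(\varepsilon).$$
We have $|y|\le(1+\Lambda)|1-e^{-y}|$ for $|y|\le\Lambda$. Hence $e^{-\bar N}|N-\bar N|\le(1+\Lambda)|e^{-N}-e^{-\bar N}|$ pointwise, and so $|\langle\nabla F(\bar N),N-\bar N\rangle|\lesssim d$. The bound on $B$ follows with $\bar B=\langle\nabla F(\bar N),\bar N\rangle-\mathbb E\sum_uH_u$. ∎

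Next we show that the allowance is low enough for typical students to pay for their last point.

**Lemma 4.** *Every best response of a typical student is balanced.*

*Proof.* By Lemma 2(b), changing one bid changes $\ln U$ by at most some $\gamma\lesssim1/m$. We first claim that any best response with $B>A+\gamma$ is balanced. Suppose that a single change increases $\ln U-B$. If the new total is at least $A$, the change increases the true objective. If the new total is below $A$, it saves $B-A>\gamma$ and loses at most $\gamma$, so again it increases the true objective. Both cases contradict optimality.

Let $\varepsilon_1\lesssim\varepsilon$ be the bound on $|B-\bar B|$ in Lemma 3. By the claim, almost every typical student has $B-A\le\max(\gamma,\bar B+\varepsilon_1-A)$. Every student has $B-A\le m+1$. Therefore
$$\eta=\mathbb E(B-A)\le\max(\gamma,\ \bar B+\varepsilon_1-A)+(m+1)m^{-3}.$$
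For $C$ large enough, $\eta>\max(\gamma,2\varepsilon_1)+(m+1)m^{-3}$. This forces $A<\bar B-\varepsilon_1$.

Now let $\theta$ be typical, and let $b^\circ$ maximize $\ln U-B$ over $G^m$. It is balanced, so its total is at least $\bar B-\varepsilon_1>A$. The true objective is at most $\ln U-B+A$ everywhere, with equality at $b^\circ$. So every best response also maximizes $\ln U-B$, and is balanced. ∎

*Proof of Proposition 2.* By Lemmas 3 and 4, almost every typical student satisfies (5). We discard the null set of exceptions. Fix $u$, write $g=g_u$, and put $\delta'=2\delta+(\Lambda/m)g(1)\lesssim\varepsilon$.

*Bids are ordered.* Consider typical students with synergies $t,t'$ and bids $x,x'$ at $u$, where $g(t')>g(t)+\delta'$. We claim that $x'\ge x$. Otherwise, put $\Gamma(\cdot)=a(x,\cdot)-a(x',\cdot)\ge0$. Applying (5) to each student gives
$$(g(t')-\delta)\,\Gamma(t')\le x-x'\le(g(t)+\delta)\,\Gamma(t).$$
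In particular $\Gamma(t)>0$. By Lemma 1, $(g(t')-\delta)(1-\Lambda/m)\le g(t)+\delta$, which contradicts $g(t')>g(t)+\delta'$.

*Ties are rare.* Consider a typical student with $g(t)\ge2\delta$, whose bid has mass $\omega$. Comparing with the bid $0$ in (5) shows that her bid is $O(1/m)$, so she can raise it by $h$. Then (5) and (3) give $\delta\omega/(\Lambda m^2)\le h$. Hence $\omega\le\Lambda/(m\delta)\le\Lambda\varepsilon$.

*Percentiles are accurate.* Take a typical student with synergy $t$ and bid $x$. Let $[t^-,t^+]$ be the set of points of $[0,1]$ where $g$ is within $\delta'$ of $g(t)$.

Typical students with synergy above $t^+$ bid at least $x$. They have $g\ge2\delta$, so at most a mass $\Lambda\varepsilon$ of them bid exactly $x$. Thus $r_u\le t^++\Lambda\varepsilon+m^{-3}$.

If $t^->0$, then $g(t)\ge2\delta$, so the bid $x$ has mass at most $\Lambda\varepsilon$. Typical students with synergy below $t^-$ bid at most $x$. Thus $r_u\ge t^--\Lambda\varepsilon-m^{-3}$, which also holds trivially if $t^-=0$. Since $g'\lesssim1$, we conclude that $|g(r_u)-g(t)|\lesssim\varepsilon$.

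*The bound on $Y_u$.* Let $N$ be her profile, and put $z=v_u$ and $\ell=1/(\kappa\Lambda)$. We have $Y_u\le e^{-N(z)}$. Suppose first that $z+\ell\le1$. Since $e^{-N}$ is nondecreasing and $\bar N$ is $\kappa\Lambda$-Lipschitz,
$$e^{-N(z)}\le\frac1\ell\int_z^{z+\ell}e^{-N}\le e^{1-\bar N(z)}+\frac{\|e^{-N}-e^{-\bar N}\|}{\sqrt\ell}.$$
If instead $z+\ell>1$, then $\bar N(z)\le1$, so $e^{-N(z)}\le e^{1-\bar N(z)}$. In both cases, Lemma 3 and (4) give $Y_u\lesssim g'(\theta_u)+\varepsilon$. ∎

### A.3 Universities use the information

*Proof of Proposition 3.* Call the decision at $u$ *wrong* if the application passes although $w\le P_u$, or fails although $w>P_u$.

Set aside the students who are atypical, have their offers cancelled, or have a passing application dropped. Their total mass is at most $m^{-3}+2\eta+\Lambda/m$. Suppose a remaining student is assigned differently than under $\mu_P$. Let $u$ be her favorite university among those that make her an offer or have $w>P_u$. The decision at $u$ must be wrong, and she has no offer that she prefers to $u$. It therefore suffices to show, for each class and each $u$, that
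$$\int\nu_\sigma(\text{typical, and wrong at }u)\,d\sigma\lesssim\varepsilon/m, \tag{6}$$
where we also average over the threshold if it is random.

By (2), only signals with $w(0,\sigma)<P_u<w(1,\sigma)$ contribute. Fix such a signal and a threshold $\tau$ maximizing (1). Let $t^*$ solve $w(t^*,\sigma)=P_u$, and let $s$ be as in (R3).

Write $g=g_u$, and let $M\lesssim1$ be a Lipschitz constant for it. Choose $\delta_1$ with $\varepsilon\le\delta_1\lesssim\varepsilon$ such that typical students have $|g(r_u)-g(\theta_u)|\le\delta_1$. Put $\rho=2\delta_1+Mh$. We divide the typical students into three groups, using throughout that $f(\sigma\mid\theta_u)\le2f(\sigma\mid1)$ by Lemma 1.

*Borderline students*, with $|g(\theta_u)-g(t^*)|\le\rho$. By Proposition 2, their $\nu_\sigma$-measure is
$$\lesssim f(\sigma\mid1)\int_0^1\big(g'(t)+\varepsilon\big)\mathbf 1\{|g(t)-g(t^*)|\le\rho\}\,dt\le(2\rho+\varepsilon)f(\sigma\mid1).$$

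*High students*, with $g(\theta_u)>g(t^*)+\rho$. If there are any, define $\tau^+$ by $g(\tau^+)=g(t^*)+\delta_1$. High students have $r_u>\tau^++h$, so they all pass if $\tau\le\tau^+$.

If $\tau>\tau^+$, consider lowering the threshold to $\tau^+$. Every student added has $r_u>\tau^+$, so every typical student added has $\theta_u\ge t^*$ and $w\ge P_u$. The additions include all high students who failed, and each of these has $w-P_u\ge s\rho/M\gtrsim s\varepsilon$. Atypical students have measure at most $2m^{-3}f(\sigma\mid1)$, and each has $|w-P_u|\le\kappa s$. The middle factor in (1) lies in $[1/2,1]$, and the change cannot increase $J$. Hence
$$\nu_\sigma(\text{high, and fails})\lesssim\frac{m^{-3}}{\varepsilon}f(\sigma\mid1)\le\varepsilon f(\sigma\mid1).$$

*Low students*, with $g(\theta_u)<g(t^*)-\rho$. If there are any, define $\tau^-$ by $g(\tau^-)=g(t^*)-\delta_1$. Low students have $r_u<\tau^--h$, so they all fail if $\tau\ge\tau^--h$.

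Otherwise, consider raising the threshold to $\tau^--h$. This removes all low students who passed, and each has $P_u-w\gtrsim s\varepsilon$. Every student removed has $r_u\le\tau^-$, so every typical student removed has $w\le P_u$. The same comparison with the atypical students gives $\nu_\sigma(\text{low, and passes})\lesssim\varepsilon f(\sigma\mid1)$.

The integrand in (6) is thus $O(\varepsilon)f(\sigma\mid1)$. By Proposition 1, the integral of $f(\sigma\mid1)$ over the contributing signals is at most $\Lambda/m$. This proves (6). ∎

### A.4 Nearly clearing cutoffs

*Proof of Proposition 4.* Let $\mu_{P^*}$ be stable, and let $P^\wedge$ and $P^\vee$ be the coordinatewise minimum and maximum of $P$ and $P^*$. Write $S(\cdot)=\sum_uD_u(\cdot)$ for the matched mass.

Demand for $u$ is nondecreasing in the other cutoffs. So $D_u(P^\wedge)$ is at most $D_u(P)$ if $P_u\le P_u^*$, and at most $D_u(P^*)\le L_u$ otherwise. Likewise, $D_u(P^\vee)$ is at least $D_u(P)$ if $P_u\ge P^*_u$. Otherwise $P_u^*>0$, and it is at least $D_u(P^*)=L_u$. Summing gives
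$$S(P^\wedge)-S(P^\vee)\le2\Delta .$$

For class $c$, let $p_{cu}=\Pr(w_{cu}>P_u^\vee)$ and $z_{cu}=\Pr(P_u^\wedge<w_{cu}\le P_u^\vee)$. Put $z_c=\sum_uz_{cu}$ and $z=\min_cz_c$. Using independence across universities and the inequality $1-p-y\le(1-p)e^{-y}$,
$$S(P^\wedge)-S(P^\vee)=\sum_cn_c\Big(\prod_u(1-p_{cu})-\prod_u(1-p_{cu}-z_{cu})\Big)\ge\big(1-S(P^\vee)\big)(1-e^{-z}).$$
Also $1-S(P^\vee)\ge1-S(P^*)\ge1/\kappa$. Thus $1-e^{-z}\le2\kappa\Delta$.

If $\Delta>1/(4\kappa)$, the proposition is trivial. Otherwise $z\le4\kappa\Delta$. By (R5), $z_c\le\kappa z+1/m$ for every class. The two assignments can differ for a student only if some $w_{cu}$ lies between the two cutoffs at $u$. So their distance is at most $\max_cz_c\le4\kappa^2\Delta+1/m$. ∎

With one class and $\Delta=0$, this argument gives distance $z=0$. In $\mathcal M(\gamma,Q)$ with $m$ large, or with $Q=1/2$ and $m\ge4$, a common positive cutoff fills every university exactly. The resulting matching is therefore the only stable one.

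## B Omitted Proof of Equilibrium Existence

We use the Kakutani–Fan–Glicksberg theorem [Gli52]: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point, if it has a closed graph and nonempty convex values.

A strategy for a class is a measurable map from $[0,1]^m$ to distributions on $G^m$. A rule of a university for a class is a measurable map from $\mathbb R$ to distributions on $[-h,1]$. Identify maps that agree almost everywhere. Give these spaces the weak-\* topologies from $L^1([0,1]^m;\mathbb R^{G^m})$ and $L^1(\mathbb R;C[-h,1])$, respectively. They are compact, convex and metrizable.

Add a variable $P_u\in[0,\bar P]$ for each university. Choose $\bar P$ so large that, for every $u$, the mass of students with $w_{cu}(1,\sigma_u)>\bar P$ is less than $L_u$. The correspondence is defined as follows:

* Each class picks a strategy maximizing its average utility, holding the current bid distributions, allowance and threshold rules fixed.
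* Each university picks rules maximizing the total of $w-P_u$ over its enrolled students.
* Each $P_u$ is picked to maximize $P_u\cdot(\text{enrollment of }u-L_u)$.

Each objective is affine in the variable being chosen. It remains to check joint continuity.

Along a convergent sequence, the bid distributions and allowances converge, since $G$ is finite. Thanks to $\xi_u$, the probability of an offer is a uniformly continuous function of the threshold and the two endpoints of the percentile interval. So $a_{cu}(x,t)$ converges for all $x$ and $t$. So does $\mathbb E[w_{cu}\mathbf 1\{\text{offer}\}\mid b_u=x,\theta_u=t]$ for almost every $t$, and it is dominated by an integrable function of $t$.

For each bid vector, a student's utility and her contributions to each university's utility and enrollment therefore converge in $L^1$ as functions of $\theta$. Their integrals against weak-\* convergent strategies also converge. The correspondence thus has a closed graph and nonempty convex values, and it has a fixed point.

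At the fixed point, almost every student best responds. Statement (2) holds, since it used only that the rule maximizes the total of $w-P_u$. If $u$ were overfull, then $P_u=\bar P$, and (2) would make its enrollment less than $L_u$, a contradiction. If $u$ is underfull, then $P_u=0$. So its rule is feasible, maximizes the Lagrangian and satisfies complementary slackness. Hence it is optimal subject to capacity, and the fixed point is an equilibrium. ∎

## C Omitted Proofs from Section 4

*Proof of Proposition 5.* Fix $Q$, let $\lambda=-\ln(1-Q)$, and let $m\to\infty$. A logistic variable exceeds a large bar $y$ with probability $(1+o(1))e^{-y}$, and its mean excess over the bar is then $1+o(1)$.

Under either value of $K$, and under complete information, a mass $Q$ of students is matched. A student's number of offers is binomial and converges to a Poisson variable with mean $\lambda$. The fraction of enrolled students with exactly one offer therefore tends to $\lambda e^{-\lambda}/Q$, which tends to $1$ as $Q\to0$.

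With $K$ applications, the bar on the signal is $\ln(K/\lambda)+o(1)$. A student with one offer enrolls at a uniformly random one of her $K$ favorites. Her mean synergy tends to $1/2$ for $K=m$, and to $3/4$ for $K=\lceil m/2\rceil$. After subtracting $\ln(m/\lambda)+1$ and letting $Q\to0$, the mean values to the university are $2$ and $3-\ln2$.

Under complete information, the cutoff on $w$ is $\ln(m/\lambda)+\ln\frac{e^4-1}4+o(1)$, and the mean excess is $1+o(1)$. The corresponding mean value is $\ln\frac{e^4-1}4$. The synergy of a student with one offer has limiting density proportional to $e^{4t}$, with mean $\frac1{1-e^{-4}}-\frac14$.

By Theorem 1, every equilibrium of the points mechanism is within distance $O(\ln m/\sqrt m)$ of this matching, with constants depending on $Q$. Since $\mathbb E\max_uw_u^2=O(\ln^2m)$, Cauchy–Schwarz shows that total utilities on each side differ from those of the stable matching by $o(1)$. This establishes the table, whose entries increase strictly down both columns. ∎

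*Proof of Theorem 2.* In both markets, signals are independent of synergies. Fix an equilibrium of a mechanism without transfers, and let $X(\theta)$ be the vector of enrollment probabilities of a student with synergies $\theta$. She can obtain $X(\theta')$ by copying the behavior of $\theta'$. So for almost every $\theta$ and all $\theta'$,
$$v(\theta)\cdot X(\theta)\ge v(\theta)\cdot X(\theta'). \tag{7}$$

In $\mathcal M(1,\frac12)$, let $P^*$ be the common stable cutoff. Say that a student *qualifies* at $u$ if $\theta_u+\sigma_u>P^*$. Given $\theta_u=t$, this has probability $\pi(t)=1/(1+e^{P^*-t})$.

The mean of $\pi$ is $1-2^{-1/m}\in[\frac1{2m},\frac{\ln2}m]$, and its values are within a factor $e$ of each other. Hence $\frac1{6m}\le\pi\le\frac2m$ and $\pi'=\pi(1-\pi)\ge\frac1{12m}$. Also $(1-2/m)^m\ge1/16$ for $m\ge4$. Changing one factor at a time gives, for $0\le p_u\le p_u'\le2/m$,
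$$\prod_u(1-p_u)-\prod_u(1-p_u')\ge\frac1{16}\sum_u(p_u'-p_u). \tag{8}$$

*Part 1.* We use an exaggeration too small to detect. Let $s=1/\sqrt m$ and $\theta_u'=\theta_u^{1/(1+s)}$. The vector $\theta'$ has density $R(y)=\prod_u(1+s)y_u^s$, and
$$\mathbb E\,R(\theta')=\Big(\frac{(1+s)^2}{1+2s}\Big)^m\le(1+s^2)^m\le e .$$
Let $E$ be the event that $R(\theta')\le4e$ and at least half the coordinates of $\theta$ lie in $[\frac14,\frac34]$. By Markov's inequality and symmetry of the binomial distribution, $\Pr(E)\ge1/4$. Each such coordinate satisfies $\theta_u'-\theta_u\ge\frac s2\theta_u\ln(1/\theta_u)\ge s/10$.

Let $X^*$ denote the enrollment probabilities in the stable matching. The vectors $\theta$ and $\theta'$ rank universities identically, and for the same signals $\theta'$ qualifies wherever $\theta$ does. Every match is worth at least $1/2$. So on $E$, inequality (8) gives
$$v(\theta)\cdot\big(X^*(\theta')-X^*(\theta)\big)\ge\frac12\cdot\frac1{16}\cdot\frac1{12m}\cdot\frac m2\cdot\frac s{10}=\frac s{7680}.$$

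Let $\operatorname{err}(\theta)$ be the probability, given $\theta$, that the mechanism disagrees with the stable matching. Values lie in $[0,1]$, so (7) shows that the left side is at most $\operatorname{err}(\theta)+\operatorname{err}(\theta')$. The density bound on $E$ gives $\mathbb E[\operatorname{err}(\theta')\mathbf 1_E]\le4e\,\mathbb E\operatorname{err}(\theta)$. Therefore
$$(1+4e)\,\mathbb E\operatorname{err}(\theta)\ge\frac s{4\cdot7680}.$$

*Part 2.* Condition on $\theta$ and on the student's messages. The break-even synergy $t_u=P^*-\sigma_u$ has density at least $1/(12m)$ on $[0,1]$. Let $q_u^-$ be the probability that $t_u\in[0,\theta_u)$ and $u$ makes no offer. Let $q_u^+$ be the probability that $t_u\in[\theta_u,1]$ and $u$ makes an offer.

With probability at least $\sum_uq_u^-/16$, she qualifies at exactly one university and it makes no offer. Since $\pi(\theta_u)+q_u^+\le\pi(1)\le2/m$, inequality (8) shows that with probability at least $\sum_uq_u^+/16$ she qualifies nowhere but gets an offer. These events are disjoint, and she is misassigned in both.

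Let $j_u$ be her message to $u$, and let $\alpha_u(j,t)$ be the probability of an offer given message $j$ and $t_u=t$. The distance is then at least
$$\frac1{192\,m}\sum_u\mathbb E\int_0^1\big|\alpha_u(j_u,t)-\mathbf 1\{\theta_u>t\}\big|\,dt .$$
Let $\tilde\theta_u$ be a conditionally independent copy of $\theta_u$ given $j_u$. By the triangle inequality, each expectation is at least $\frac12\mathbb E|\theta_u-\tilde\theta_u|$.

Given a message of probability $p_j$, the density of $\theta_u$ is at most $1/p_j$, so its mean distance from any point is at least $p_j/4$. Thus $\mathbb E|\theta_u-\tilde\theta_u|\ge\sum_jp_j^2/4\ge1/(4T)$. The distance is therefore at least $1/(1536\,T)$.

*Part 3.* Every stable cutoff is positive, since otherwise all students would be matched. So a stable matching matches exactly half the students, and which half is determined by $\theta$. Let $x_1$ and $x_0$ be the average probabilities with which the mechanism matches this half and the other half. Values lie in $[\frac12,1]$, so (7) gives $x_0\ge x_1/2$. The distance is at least
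$$\frac{x_0+(1-x_1)}2\ge\frac12-\frac{x_1}4\ge\frac14 .\qquad∎$$
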